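# PROBABILITY THAT KERNEL SMOOTHING IMPROVES THE EMPIRICAL ESTIMATOR OF A SINGULAR DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function $F$. We study the probability that a kernel estimator of $F$, with a non-random symmetric probability kernel, has smaller integrated squared error with respect to $dF$ than the empirical distribution function. When $F$ is Ahlfors regular of dimension $0<s<1$, as the Cantor distribution is, we find a necessary and sufficient condition for this probability to tend to one. For Student's kernel with $\alpha$ degrees of freedom and the best bandwidth, it tends to $1$ if $\alpha=s$ and to $1/2$ if $\alpha<s$. It stays strictly between these values if $\alpha>s$, and also for every fixed kernel of compact support. For a family of multifractal Cantor distributions, its supremum over all symmetric unimodal kernels tends to $1/2$.

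*Key words and phrases*: Distribution function estimator, integrated squared error, Pitman closeness, singular distribution, Riesz kernel.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function (d.f.) $F(x)$. The empirical d.f. and the kernel-type estimator are

$$F_n(x)=\frac1n\sum_{i=1}^n I(x-X_i),\qquad \hat F_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),$$

where $I$ is the indicator of $[0,\infty)$. The bandwidth is absorbed in $K$, so that the familiar estimator has $K(t)=K_0(t/h)$. Except in Remark 3, we assume

(A) $K=K_n$ is a non-random continuous d.f. with $K(-t)=1-K(t)$.

Write $q(t)=1-K(t)$ for $t\ge0$. The kernel is *unimodal* if $q$ is convex. The integrated squared error is $\mathrm{ISE}(\hat F_n)=\int(\hat F_n-F)^2dF$, and we study

$$D_n=n\{\mathrm{ISE}(F_n)-\mathrm{ISE}(\hat F_n)\},\qquad P_n=P(D_n>0).$$

For smooth $F$, the advantage of smoothing in mean square is well known from Azzalini (1981), Reiss (1981), Falk (1983) and Swanepoel (1988). See also Read (1972) and Chacón et al. (2014). Shirahata and Chu (1992) compared the errors themselves. They showed that, at the bandwidth which is best in the mean, the leading term of $D_n$ is a centred normal variable, so that neither estimator is favoured. Their expansion for the uniform kernel also gives $P_n\to1$ under the smaller bandwidths $h=o(n^{-1/2})$. This rests on their Lemma 2.2 and Remark 1, where a degenerate U-statistic, first bounded by the order of the gain, is shown to be smaller for that kernel.

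What becomes of this comparison when there is no density? Chacón and Rodríguez-Casal (2010) proved consistency of $\hat F_n$ for every continuous $F$, and Kankanala and Zinde-Walsh (2022) developed limit theory for kernel-weighted tests under singular laws. We know of no study of $P_n$ in this setting. In the mean, a small amount of smoothing always helps (Remark 1). But the degenerate term need no longer be negligible, and $P_n$ depends strongly on the shape of the kernel. We consider two classes of distributions.

(B) For some $0<s<1$ and $c_0\ge1$, the support $\mathcal S$ of $F$ is compact, and $c_0^{-1}r^s\le F[x-r,x+r]\le c_0r^s$ for $x\in\mathcal S$ and $0<r\le1$. We rescale so that $\mathcal S$ has diameter one.

(C) $F$ is the law of $\sum_{k\ge1}\rho^k\xi_k$, where the digits $\xi_k$ are independent and take the values $-1,0,1$ with probabilities $a,1-2a,a$. Here $0<a<1/2$ and $0<\rho\le p_*/10$, with $p_*=\min(a,1-2a)$.

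Condition (B) is Ahlfors regularity of dimension $s$. A law in (C) satisfies (B) if $a=1/3$, and is multifractal otherwise.

Under (B), Theorem 2.1 characterizes the sequences of kernels for which $P_n\to1$. Among fixed kernels with power tails, only the tail $t^{-s}$ achieves this (Theorem 2.2). Thus for the Cantor distribution Student's kernel with $\log2/\log3$ degrees of freedom succeeds, while the uniform, Epanechnikov and normal kernels fail at every bandwidth. The largest value of $D_n$ that can be secured with probability tending to one has order $n^{-1}\log n$ (Theorem 2.3). Under (C) with $a\ne1/3$, no sequence of unimodal kernels has a limiting probability above $1/2$ (Theorem 2.4).

The bias of $\hat F_n$ is a transform of $F$ by an odd kernel. For Riesz kernels of order less than one, Mateu et al. (2005) compared the $L^2$ norm of such a transform with a Wolff energy, using Melnikov's symmetrization. Adams and Eiderman (2012) treated more general kernels under doubling and convexity or concavity conditions. Our Lemma 2.2 is an estimate of this kind, and its upper bound follows their method. Its lower bound must hold for every monotone $q$, and we derive it from the gaps of $\mathcal S$.

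Section 2 gives the lemmas and deduces the theorems. The lemmas are proved in Section 3.

## 2. Comparison of the two integrated squared errors

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$, and write $\bar g=\int g\,dF$. Unless otherwise stated, constants, including those implied by $\lesssim$ and $\asymp$, may depend on $F$ but not on $n$ or $K$. We take $n$ large. A standard normal variable is denoted by $\mathcal N$ and its d.f. by $\Phi$. Put

$$Q(x,y)=\operatorname{sgn}(y-x)\,q(|y-x|),\qquad Tg(x)=\int Q(x,y)g(y)\,dF(y),$$

$$A=T1,\qquad B(x)=\int_{-\infty}^xA\,dF,\qquad m(x)=\int|Q(x,y)|\,dF(y),$$

$$G=\iint|Q|(1-|Q|)\,dF\,dF,\qquad \sigma^2=\|A\|^2+n\|B-\bar B\|^2 .$$

The operator $T$ is antisymmetric, $A$ is the bias of $\hat F_n$, and $G\le\bar m\le2G$. Let $e=F_n-F$. Since $\hat F_n-F_n=n^{-1}\sum_iQ(\cdot,X_i)$ almost everywhere,

$$D_n=2\Lambda-\Gamma,\qquad \Lambda=\sum_{i=1}^nTe(X_i),\qquad\Gamma=\frac1n\Big\|\sum_{i=1}^nQ(\cdot,X_i)\Big\|^2 .$$

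We first expand $\Lambda$. For later use we allow $Q$ to be *trimmed*, that is, replaced by zero on a symmetric set of pairs with $|F(x)-F(y)|<n^{-1/2}$. The quantities $T,A,B,m,\sigma,\Lambda$ are then formed from the trimmed kernel. For even $L$ and $1\le l<L$, choose $x_l$ with $F(x_l)=l/L$, and put $g_l=(1-|LF-l|)_+$ and

$$Z=\sum_i\{B(X_i)-\bar B\},\qquad\beta_l=\sqrt n\,e(x_l),\qquad\Xi_l=n^{-1/2}\sum_i\{(g_lA)(X_i)-\overline{g_lA}\}.$$

**LEMMA 2.1.** *Let $F$ be continuous, assume* (A), *and let $Q$ be trimmed or not.*

(i) *For $x<y$,*

$$0\le B\le2n^{-1/4}\sigma,\qquad q(y-x)\{F(y)-F(x)\}^2\le9\sup B. \tag{2.1}$$

*In the trimmed case the last inequality is asserted only for $F(y)-F(x)\ge3n^{-1/2}$.*

(ii) *We have $\Lambda=\bar m/2+Z+\sum_l\beta_l\Xi_l+r$, where*

$$(Er^2)^{1/2}\le CL^{-1/2}\sigma+C_Ln^{-1/20}(\sigma+\|m\|).$$

(iii) *If $v=v_n>0$ and $\sigma=O(v)$, then $(Z/v,\beta,\Xi/v)$ is tight. In each limit law, $(Z/v,\beta)$ is centred Gaussian and independent of $\Xi/v$.*

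*Remark* 1. The proof also gives $E\Lambda=\bar m/2-\bar B$, whence $ED_n=G-2\bar B-(n-1)\|A\|^2$. Suppose $q$ vanishes beyond $h$, and put $\omega=\sup_xF[x-h,x+h]$. Both $2\bar B=\iint|Q(x,y)||F(x)-F(y)|\,dF\,dF$ and $\|A\|^2$ are at most $\omega\bar m$. So $ED_n\ge G(1-2n\omega)$, which is positive for small $h$, whatever the continuous $F$.

Next put $\varphi=\min(F,1-F)$ and

$$J_1=\int_0^1q(t)t^{s-1}dt,\qquad J_2=\int_0^1q(t)^2t^{2s-1}dt .$$

**LEMMA 2.2.** *Under* (A) *and* (B), *$m(x)\asymp G\asymp J_1$ for $x\in\mathcal S$, and*

$$\sup B\lesssim\int_0^1q(t)t^{2s-1}dt,\qquad \|A\|^2\asymp J_2\lesssim\|\varphi A\|^2+(\sup B)^2 .$$

Splitting $J_1$ at $t^s=1/n$ and using the Cauchy–Schwarz inequality, we obtain

$$\|A\|\lesssim G\lesssim\|A\|\sqrt{\log n}+1/n. \tag{2.2}$$

**LEMMA 2.3.** *Under* (A) *and* (B),

$$\Gamma=n\|A\|^2+\bar m-G+O_p\{n^{-1/3}(G+n\|A\|^2)\}.$$

*If $G=O(\sigma\log n)$, then $N_n=(\Lambda-\bar m/2)/\sigma$ is tight. Each of its limit laws is that of $\kappa\mathcal N$, where $\kappa>0$ almost surely and $\kappa$ is independent of $\mathcal N$.*

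These lemmas reduce the comparison to two non-random numbers,

$$\Delta_n=G-n\|A\|^2,\qquad R_n=\Delta_n/\sigma .$$

**THEOREM 2.1.** *Under* (A) *and* (B), *$P_n$ tends to $1$, $1/2$ or $0$ if and only if $R_n$ tends to $+\infty$, $0$ or $-\infty$, respectively. If $|R_n|\to\infty$, then $D_n/\Delta_n\to1$ in probability. If $R_n\to c\in\mathbb R$, then each limit point of $P_n$ equals $E\Phi\{c/(2\kappa)\}$ for some positive random variable $\kappa$.*

PROOF. We have

$$G+n\|A\|^2\lesssim|\Delta_n|+\sigma\sqrt{\log n}. \tag{2.3}$$

This is clear unless $G/2\le n\|A\|^2\le2G$. In that case (2.2) gives first $\|A\|\gtrsim1/n$ and then $G\lesssim\|A\|\sqrt{\log n}$, so (2.3) holds again. By Lemma 2.3,

$$D_n=\Delta_n+2\sigma N_n+o_p(|\Delta_n|+\sigma).$$

Lemma 2.1 with $L=2$ and (2.3) give $\sigma N_n=O_p(\sigma)+o_p(|\Delta_n|)$, which settles the case $|R_n|\to\infty$. If $R_n\to c$, then (2.3) allows us to use the second part of Lemma 2.3, and the limit laws of $D_n/\sigma$ are those of $c+2\kappa\mathcal N$. Finally, $E\Phi\{c/(2\kappa)\}$ lies in $(0,1)$ and equals $1/2$ only for $c=0$. The converses follow by passing to subsequences. □

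Now fix a kernel $K_0$ with tail $q_0=1-K_0$. Let $P_n^*$ be the supremum of $P_n$ over the kernels $K_0(\cdot/h)$, $h>0$, and put

$$\varrho(u)=\Big(\int_0^uq_0(t)t^{s-1}dt\Big)^2\Big/\int_0^uq_0(t)^2t^{2s-1}dt .$$

**THEOREM 2.2.** *Assume* (B), *and let $K_0$ satisfy* (A). *If $\varrho$ is unbounded, then $P_n^*\to1$. Otherwise $\limsup P_n^*<1$. In particular:*

(i) *if $\int|t|^sdK_0(t)<\infty$, then $1/2<\liminf P_n^*\le\limsup P_n^*<1$;*

(ii) *if $q_0(t)\asymp t^{-s}$ as $t\to\infty$, then $P_n^*\to1$;*

(iii) *if $q_0(t)\asymp t^{-\alpha}$ as $t\to\infty$, with $0<\alpha<s$, then $P_n^*\to1/2$.*

PROOF. Here constants may depend on $K_0$. By Lemma 2.2, $G^2/\|A\|^2\asymp\varrho(1/h)$. If $\varrho$ is bounded, then $R_n\le G/\|A\|$ is bounded above uniformly in $h$, and Theorem 2.1 gives $\limsup P_n^*<1$.

Otherwise $\varrho$ is unbounded at infinity, since it is continuous and has a finite limit at zero. Also $G\to0$ as $h\to0$. So we can choose $h_n$ with $G\le1/n$ and $\|A\|\le G/n$. Since $\sigma^2\le(1+n)\|A\|^2$, we get $R_n\to\infty$. This includes (ii), where $\varrho(u)\asymp\log u$.

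In case (i), $\varrho$ is bounded. As $h\to0$ we have $G\asymp\|A\|\asymp h^s$, and $\sup B=o(h^s)$ by dominated convergence. Hence $R_n$ is bounded below by a positive constant if $h_n\to0$ fast enough.

In case (iii), $J_1\lesssim q(1)$ uniformly in $h$. Applying (2.1) to the end points of $\mathcal S$ gives $G\lesssim n^{-1/4}\sigma$. Thus $\limsup R_n\le0$ for all bandwidths, and $R_n\to0$ if $h_n$ is so small that $n\|A\|\to0$. □

The contributions of the different scales add up in $G$, whereas their squares add up in $\|A\|^2$. The tail $t^{-s}$ succeeds because it makes many scales contribute equally.

*Remark* 2. Take the Cantor distribution and the uniform kernel on $[-h,h]$, with $h=3^{-k}$ and $n2^{-k}\to0$. On each of the $2^k$ basic intervals, rescaled to $[0,1]$, we have $2^kA(x)=1/2-F(x)+(x-1/2)/2$. Hence $G=(3/16)2^{-k}$ and $\sigma^2\sim\|A\|^2=(7/480)4^{-k}$. The covariances of $\Xi/\sigma$ tend to $\overline{g_lg_{l'}}$, so $\kappa^2$ in Lemma 2.3 is the integral of a squared Brownian bridge. Thus $P_n\to E\Phi(\kappa^{-1}\sqrt{135/224})<1$.

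The bandwidth used for Theorem 2.2(ii) is extremely small. Cutting off the tail gives the best possible order of improvement.

**THEOREM 2.3.** *Under* (B) *there are constants $c,C>0$ with the following properties. Some unimodal kernels $K_n$ of compact support satisfy* (A) *and give $P(D_n\ge cn^{-1}\log n)\to1$. Every sequence satisfying* (A) *gives $\limsup P(D_n>Cn^{-1}\log n)\le1/2$.*

PROOF. For $1/\log n\le\gamma\le1$, take

$$q(t)=\tfrac12(1+t/h)^{-s}(1-t/b)_+,\qquad h^s=\gamma/n,\qquad b^s=n^{-1/2}. \tag{2.4}$$

Lemma 2.2 gives $G\asymp\gamma n^{-1}\log n$, $\|A\|^2\asymp\gamma^2n^{-2}\log n$ and $\sup B\lesssim\gamma n^{-3/2}$. If $\gamma$ is below a small constant, then $\Delta_n\asymp\gamma n^{-1}\log n$ and $R_n\gtrsim\sqrt{\log n}$. Theorem 2.1 with a fixed $\gamma$ gives the first assertion.

For any kernel, (2.2) gives $\Delta_n\le C_1n^{-1}\log n$. Take $C=2C_1$. Along a subsequence with $|R_n|\to\infty$, the probability in question tends to zero. Along one with $R_n\to c$, it is at most $P(D_n>\Delta_n)$, which tends to $1/2$. □

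*Remark* 3. The dimension in (B) need not be known. Let $\hat p$ be the fraction of pairs of observations within distance $n^{-1/2}$. Its mean has order $n^{-s/2}$ and its variance is $O(n^{-1-s})$. So, with probability tending to one, $\hat s=\lceil-2\log\hat p\rceil/\log n$ is one of a bounded number of non-random values within $C/\log n$ of $s$. Replacing $s$ by such a value in (2.4), or changing the unit of length, alters the estimates above only by constant factors. A union bound shows that (2.4), with $\hat s$ and $\gamma=1/\log\log n$, gives $P_n\to1$.

We turn to (C). When $a\ne1/3$, the logarithm of the mass near a sample point is a random walk in the scale. The next lemma says that no non-random weights can make many scales contribute equally.

**LEMMA 2.4.** *Let $S_0=0,S_1,\dots$ be a random walk whose steps take two distinct values, each with positive probability. For each $\varepsilon>0$ there is an integer $\ell$ with the following property. Take any $N$ and any $b_0,\dots,b_N\in[-\infty,\infty)$, not all infinite, and put $Y_k=S_k+b_k$ and $Y^*=\max_kY_k$. With probability at least $1-\varepsilon$,*

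$$\sum_ke^{Y_k}\le3\ell e^{Y^*},$$

*and for some $k$ with $Y_k>Y^*-1$ both values occur at least $1/\varepsilon$ times among the $\ell$ steps after $k$.*

**LEMMA 2.5.** *Assume* (A) *with unimodal kernels, and* (C) *with $a\ne1/3$. For each $M\ge1$ there are random variables $V=V_n>0$ such that $n^{-1}\sum_im(X_i)=o_p(V)$ and $\Lambda/V$ is tight. Each limit law of $\Lambda/V$ is that of $\kappa\mathcal N$, where $\kappa\ge0$ is independent of $\mathcal N$ and $P(\kappa=0)\le CM^{-1/2}$.*

**THEOREM 2.4.** *Under* (C), *with the supremum taken over all unimodal kernels satisfying* (A),

$$\lim_{n\to\infty}\sup_KP_n=\begin{cases}1,&a=1/3,\\ 1/2,&a\ne1/3.\end{cases}$$

PROOF. The first case follows from Theorem 2.3. Let $a\ne1/3$. Since $D_n\le2\Lambda$, Lemma 2.5 gives $\limsup P_n\le1/2+CM^{-1/2}$ for every sequence of unimodal kernels.

For the reverse bound take the uniform kernel, with $h_n$ so small that the intervals $[X_i-h_n,X_i+h_n]$ are disjoint with probability tending to one. On that event $\Gamma\le n^{-1}\sum_im(X_i)=o_p(V)$. Hence $\liminf P_n\ge1/2-CM^{-1/2}$. Now let $M\to\infty$. □

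## 3. Proofs of Lemmas

Write $\iota_z(x)=I(x-z)-F(x)$, so that $e=n^{-1}\sum_j\iota_{X_j}$. We use the elementary bound

$$E\Big\{\frac1n\sum_{i\ne j}k(X_i,X_j)\Big\}^2\le2\iint k^2\,dF\,dF, \tag{3.1}$$

valid when $k$ has mean zero in each variable.

**PROOF OF LEMMA 2.1.**

(i) By antisymmetry,

$$B(x)=\iint_{y\le x<z}Q(y,z)\,dF(y)dF(z)\ge0,$$

and $B(\pm\infty)=0$. Since $B-\bar B$ vanishes somewhere and $dB=A\,dF$,

$$\sup(B-\bar B)^2\le2\|B-\bar B\|\|A\|\le n^{-1/2}\sigma^2 .$$

This gives the first part of (2.1). For the second, divide $[x,y]$ into three intervals of equal mass, and keep in the double integral only the pairs from the two outer intervals.

(ii) Put $\psi(y,z)=T\iota_z(y)$, so that $\Lambda=n^{-1}\sum_{i,j}\psi(X_i,X_j)$. On the diagonal, $\psi(y,y)=m(y)/2+T(1/2-F)(y)$. This is bounded in absolute value by $m(y)$ and has mean $\bar m/2-\bar B$. So the diagonal contributes $\bar m/2$, with $L^2$ error at most $\bar B+n^{-1/2}\|m\|$.

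The mean of $\psi$ in $z$ is zero, and its mean in $y$ is $-\langle A,\iota_z\rangle=B(z)-\bar B$. The off-diagonal terms therefore give $(1-1/n)Z$ and a sum of the form (3.1).

As a function of $z$, the difference $\iota_z(x)-\iota_z(y)$ has norm at most $|F(x)-F(y)|^{1/2}$. Split the integral defining $T$ at $|F(x)-F(y)|=\eta=n^{-1/10}$. By (2.1), the norm in $z$ of $\psi(y,z)-A(y)\iota_z(y)$ is at most

$$\eta^{1/2}m(y)+9\eta^{-2}\sup B\le n^{-1/20}\{m(y)+18\sigma\}.$$

The norm in $z$ of $\iota_z(y)-\sum_lg_l(y)\iota_z(x_l)$ is at most $L^{-1/2}$. By (3.1), we may therefore replace the kernel of the degenerate sum by

$$\sum_l\{(g_lA)(y)-\overline{g_lA}\}\iota_z(x_l).$$

Adding the diagonal of this kernel gives $\sum_l\beta_l\Xi_l$. The added term has standard deviation at most $C_Ln^{-1/2}\|A\|$. Its mean is the integral against $dB$ of a function of bounded variation, so it is at most $C_L\sup B$ in absolute value. This proves (ii).

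(iii) Write a linear combination of $(Z/v,\beta)$ as $\sum_iu_i$, and one of $\Xi/v$ as $\sum_iw_i$, where the pairs $(u_i,w_i)$ are centred and i.i.d. Both $nEu_1^2$ and $nEw_1^2$ are bounded, and $\sup|u_1|\to0$ by (2.1). This gives tightness and the Gaussian limit.

Integration by parts gives $\operatorname{Cov}(\beta_{l'},\Xi_l)=O(\sup B)=o(v)$ and

$$\operatorname{Cov}(Z,\Xi_l)=-\frac{\sqrt n}2\int(B-\bar B)^2dg_l=O(n^{-1/2}\sigma^2).$$

Thus $nEu_1w_1\to0$. Since $|(e^{iu}-1)(e^{iw}-1)+uw|\le u^2|w|+|u|w^2$, we obtain

$$Ee^{i(u_1+w_1)}-Ee^{iu_1}Ee^{iw_1}=o(1/n).$$

Taking $n$-th powers proves independence in the limit. □

**PROOF OF LEMMA 2.2.**

(i) A nonincreasing function is a mixture of indicators of intervals $[0,r)$, with $r=\infty$ allowed. For such an indicator, (B) gives $m(x)\asymp\min(r,1)^s$ and $B\lesssim\min(r,1)^{2s}$. The assertions on $m$, $G$ and $B$ follow.

Symmetrization gives

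$$\|A\|^2=2\iiint_{x<y<z}\big[q(z-x)\{q(y-x)+q(z-y)\}-q(y-x)q(z-y)\big]\,dF\,dF\,dF .$$

By monotonicity, the integrand is at most $q((z-x)/2)^2$. The ordered triples with $z-x<r$ have mass $\lesssim\min(r,1)^{2s}$. Hence $\|A\|^2\lesssim J_2$.

(ii) For the lower bound we count gaps, that is, bounded complementary intervals. Let $\mathcal S_0=\{x\in\mathcal S:1/4\le F(x)\le3/4\}$, and let $\nu(r)$ be the number of its gaps longer than $r$. Their left end points are $r$-separated, so $\nu(r)\lesssim r^{-s}$. Since $s<1$, the gaps of length at most $r$ have total length $\lesssim r^{1-s}$.

The set $\mathcal S_0$ is Lebesgue null and has mass $1/2$. Its $r$-neighbourhood has length $\gtrsim r^{1-s}$ by (B). Hence

$$2r\{1+\nu(\delta r)\}\ge cr^{1-s}-C(\delta r)^{1-s}.$$

Taking $\delta$ small shows that $\nu(r)\asymp r^{-s}$ for small $r$.

Say that a gap has generation $k$ if its length is in $(\lambda^{k+1},\lambda^k]$. We can fix $\lambda$ and $k_0$ so that $c_0^2\lambda^s\le1/2$ and each generation $k\ge k_0$ has $\gtrsim\lambda^{-ks}$ gaps. Put $\theta_k=\lambda^{ks}q(\lambda^k)$. Then $J_2\lesssim\sum_{k\ge0}\theta_k^2<\infty$.

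(iii) Fix an integer $N$. For a gap $(a,b)$ of length $r$ and generation $k\ge k_0$, set

$$U_-=[a-\lambda^Nr,a],\qquad U_+=[b,b+\lambda^Nr],\qquad w=\frac{1_{U_+}}{F(U_+)}-\frac{1_{U_-}}{F(U_-)} .$$

Then $\langle w,A\rangle$ is the average of $A(x')-A(x)$ over $x\in U_-$ and $x'\in U_+$. Pairs within $U_-$, or within $U_+$, cancel by antisymmetry. Pairs between the two contribute at least $-q(r)F(U_-\cup U_+)$.

For every $y$ in the support outside these intervals, $Q(x',y)-Q(x,y)\ge0$. This difference is at least $q(\lambda^jr)-q(r)$ on $[a-\lambda^jr,a-\lambda^{j+1}r)$, for $0\le j<N$. That interval has mass at least $(\lambda^jr)^s/(2c_0)$, because $(a,b)$ has no mass. Consequently

$$\langle w,A\rangle\ge c\sum_{j=0}^{N-1}\theta_{k+j}-C\theta_{k+1}, \tag{3.2}$$

with constants independent of $N$.

Each $w$ has mean zero. So the inner product of $\lambda^{ks/2}w$ with a function $\lambda^{k's/2}w'$ of generation $k'\ge k$ vanishes, unless the interval spanned by $U'_-\cup U'_+$ contains an end point of $U_-$ or $U_+$. In any case it is at most $C_N\lambda^{(k'-k)s/2}$ in absolute value. Within one generation the spanned intervals have bounded overlap. Thus each function has a nonzero inner product with boundedly many functions of each generation.

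If $k_0$ is large, then $\varphi\ge1/8$ on all these intervals. Schur's test gives

$$\sum_{k\ge k_0}\ \sum_{w\text{ of generation }k}\lambda^{ks}\langle w,A\rangle^2\le C_N\|\varphi A\|^2 .$$

Together with (3.2), this yields

$$N\sum_{k\ge k_0+N}\theta_k^2\le C_N\|\varphi A\|^2+C\sum_{k\ge0}\theta_k^2 .$$

Choose $N\ge2C$. Each of the finitely many $\theta_k$ with $k<k_0+N$ is $\lesssim\sup B$, by (2.1) and (B). Hence $J_2\lesssim\|\varphi A\|^2+(\sup B)^2$. Finally, $\sup B\le\|A\|$. □

**PROOF OF LEMMA 2.3.**

(i) We have $\Gamma=n^{-1}\sum_{i,j}k(X_i,X_j)$, where $k$ is the kernel of $T^*T$, and $E\Gamma=(n-1)\|A\|^2+\bar m-G$. By Schur's test, $\|T\|\lesssim G$. So the diagonal of $k$ is $\lesssim G$, its marginal mean $T^*A$ has norm $\lesssim G\|A\|$, and its Hilbert–Schmidt norm is $\lesssim G^{3/2}$. Hoeffding's decomposition gives

$$(\operatorname{Var}\Gamma)^{1/2}\lesssim n^{-1/2}G+n^{1/2}G\|A\|+G^{3/2}.$$

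By (2.2), each term is $\lesssim n^{-1/3}(G+n\|A\|^2)$. For the last term, consider separately $G\le n^{-2/3}$ and $G>n^{-2/3}$.

(ii) Suppose $G=O(\sigma\log n)$. Then the remainder in Lemma 2.1(ii), divided by $\sigma$, vanishes in $L^2$ as $n\to\infty$ and then $L\to\infty$. Pass to a subsequence along which the vectors of Lemma 2.1(iii), with $v=\sigma$, converge for every $L$, and $\|A\|/\sigma$ converges. Denote the limits by $(Z^\infty,\beta^\infty,\Xi^\infty)$. Since $|A|\lesssim\sigma\log n$, the vector $\Xi^\infty$ is Gaussian.

Given $\Xi^\infty$, the variable $Z^\infty+\sum_l\beta^\infty_l\Xi^\infty_l$ is centred normal, with standard deviation $\kappa_L$, say. Put $\varphi_l=\min(l,L-l)/L$. The variable $2\beta^\infty_{L/2}$ has unit variance, and its covariance with $\beta^\infty_l$ is $\varphi_l$. Therefore

$$\kappa_L\ge\Big|2\operatorname{Cov}(Z^\infty,\beta^\infty_{L/2})+\sum_l\varphi_l\Xi^\infty_l\Big|. \tag{3.3}$$

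Since $\sum_l\varphi_lg_l=\varphi$, the law of the right side does not depend on $L$.

If $\|A\|/\sigma\to0$, then $\Xi^\infty=0$ and $\kappa_L=1$. Otherwise the variable inside the absolute value is normal with positive variance. This follows from Lemma 2.2, because $|\overline{\varphi A}|\le\sup B=o(\sigma)$. In either case, all the $\kappa_L$ are stochastically larger than one positive random variable.

It follows that $N_n$ is tight, and that each limit along a further subsequence is also the limit in law of $\kappa_L\mathcal N$ as $L\to\infty$. Hence the $\kappa_L$ are tight. Any weak limit $\kappa$ of them has the stated properties. □

**PROOF OF LEMMA 2.4.**

Put $b_k=-\infty$ for $k>N$. Let the higher step have probability $p$ and exceed the lower step by $d$. For an integer $u$, let $\tau_u$ be the first $k$ with $Y_k\ge u$, and let $C_u=\{u\le Y^*<u+1\}$. Take $\ell$ large.

(i) Let $O_u$ be the event that $\tau_u<\infty$ and the number of high steps among the $\ell$ steps after $\tau_u$ differs from $p\ell$ by more than $\ell^{2/3}$. Replace these steps by independent copies. The new walk has the original law and is independent of the discarded steps. On $C_u$ its maximum lies in $[u,u+1+d\ell)$. By Hoeffding's inequality,

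$$\sum_uP(C_u\cap O_u)\le2e^{-2\ell^{1/3}}\sum_uP(u\le Y^*<u+1+d\ell)\le2(2+d\ell)e^{-2\ell^{1/3}}. \tag{3.4}$$

(ii) Let $Y_u^*$ be the maximum of $Y_k$ over $\tau_u+\ell\le k<\tau_u+2\ell$, and put

$$E_u=C_u\cap O_u^c\cap\{Y_u^*\ge u-2\log\ell\}.$$

Among the $\ell$ steps after $\tau_u$, raise each low step to a high one, independently with probability $\ell^{-2/3}$. If a path has $H$ high steps there, the log-likelihood ratio of the original law to the raised law is $-\ell^{-2/3}(H-p\ell)/p+O(\ell^{-1/3})$. This is bounded on $O_u^c$. So $P(E_u)$ is at most a constant times the probability that the raised path belongs to $E_u$.

If it does, then the original path belongs to $C_u$ and has at least $(1-p)\ell/2$ low steps in this block. Given such a path, $Y_u^*$ is raised by $d$ times a binomial variable with variance $\gtrsim\ell^{1/3}$. It must land in $[u-2\log\ell,u+1)$, which has probability $\lesssim\ell^{-1/6}\log\ell$. Thus

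$$\sum_uP(E_u)\lesssim\ell^{-1/6}\log\ell\sum_uP(C_u)=\ell^{-1/6}\log\ell. \tag{3.5}$$

(iii) Sum (3.4) and (3.5) over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, with $\ell_0$ large. Outside an event of arbitrarily small probability, for $u=\lfloor Y^*\rfloor$ we have

$$\sum_{k\ge\tau_u}e^{Y_k-Y^*}\le\ell_0+\sum_\ell\ell\cdot\ell^{-2}\le\ell_0+1,$$

and the $\ell_0$ steps after $\tau_u$ have the required counts. This sum includes all indices from any maximizer onwards. The indices up to a maximizer are treated by applying the same bound to $Y_{N-k}-S_N$, a random walk with reversed steps plus a non-random sequence. □

**PROOF OF LEMMA 2.5.**

In this proof the $O$ and $o$ terms may depend on $M$ and $L$.

(i) *Changing one digit.* Let $\mu_k(x)$ be the mass of the cylinder determined by the first $k$ digits of $x$. A pair has *level* $k$ if its digits first differ in place $k$. Its distance then lies in $[0.9\rho^k,3\rho^k]$. Put

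$$\theta_k=\mu_{k-1}\,q(3\rho^{k+1}),\qquad d_k=\tfrac12|\xi_k|\,\mu_{k-1}\,q(3\rho^k).$$

Level $k$ contributes at most $\theta_k(x)$ to $m(x)$.

Suppose $x$ and $x'$ differ only in digit $j$, which is $-1$ for $x$ and $1$ for $x'$. The levels above $j$ contribute equally to $A(x)$ and $A(x')$. Level $j$ contributes at least $2d_j$ to $A(x)-A(x')$. For $k<j$, convexity gives $|q'|\le2\rho^{-k}q(3\rho^j)$ at the distances of level $k$. That level therefore contributes at most $8d_j(\rho/p_*)^{j-k}$ in absolute value. Summing over $k<j$,

$$A(x)-A(x')\ge d_j. \tag{3.6}$$

(ii) *A small-ball bound.* Put $k_n=\lfloor\log\log n\rfloor$ and $W=\sum_{k>k_n}\theta_k>0$. Let $\varphi_n(x)$ be the value of $\varphi$ at the point with the same first $k_n$ digits as $x$ and all other digits zero. Put $H=\varphi_nA$. We claim that for each $\varepsilon>0$ there is $\delta\in(0,1/2)$ such that, for large $n$, all $u>0$ and all real $y$,

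$$P(W>2u,\ |H-y|\le\delta W)\le\varepsilon P(W>u). \tag{3.7}$$

Let $\tau(u)$ be the first $k$ with $\theta_{k_n+1}+\dots+\theta_k>u$. The event $\{\tau(u)=k\}$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $\{\tau(u)<\infty\}=\{W>u\}$. On $\{W>2u\}$, the terms from $\tau(u)$ onwards sum to at least $W/2$.

Given $\tau(u)$ and the preceding digits, the logarithms of these terms form a non-random sequence plus a random walk with steps $\log a$ and $\log(1-2a)$. The steps are distinct because $a\ne1/3$. Lemma 2.4 applies, since geometric decay lets us discard the terms beyond a sufficiently large non-random index. Also, $d_j\ge|\xi_j|p_*^{j-k}\theta_k/2$ for $j>k$. Hence for any $N$ there is $\delta_1>0$ such that, on $\{W>2u\}$ and outside an event of probability $\varepsilon P(W>u)/3$, at least $N$ indices $j>k_n$ have $d_j>\delta_1W$.

Now condition on all the $|\xi_k|$. This fixes $W$ and the $d_j$, and leaves the signs independent and fair. With conditional probability at least $1-2^{1-N}$, the first $N$ digits are neither all $1$ nor all $-1$. Then $\varphi_n\ge a^N$, provided $k_n\ge N$.

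Fix all signs except those at $N$ of the indices just found. By (3.6), the sign patterns with $|H-y|\le a^N\delta_1W/2$ form an antichain. Sperner's theorem bounds their probability by $N^{-1/2}$, as in Erdős (1945). Taking $N$ large proves (3.7).

(iii) *Trimming.* By continuity, for $n>M$ there is $t=t_n>0$ with $nE(W\wedge t)^2=Mt^2$. Call $x$ *large* if $W(x)>t$. The large points have mass at most $M/n$, and form a disjoint union of cylinders determined by the digits before $\tau(t)$. Trim $Q$ by deleting the pairs within one such cylinder, and mark the trimmed quantities with a prime.

Then $Q'(x,\cdot)=Q(x,\cdot)$ unless $x$ is large, and

$$m'\le W\wedge t+q^*,\qquad m-m'\le W,\qquad q^*=q(3\rho^{k_n+1}).$$

Applying (2.1) to the end points of a cylinder of $k_n$ digits gives $q^*\le18p_*^{-2k_n}n^{-1/4}\sigma'=o(\sigma')$. Put

$$z=\sqrt n\,\|B'-\bar B'\|,\qquad v=z+t/\sqrt n .$$

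Since $\sigma'\le z+\|m'\|$, both $\sigma'$ and $\|m'\|$ are $O(v)$, and $q^*=o(v)$.

We also have $\bar m'=o(v)$. Indeed, let $u=t\sqrt{M/n}$ and fix $R>1$. For large $n$,

$$E(W\wedge t)\le2u/R+Ru\,P(u/R\le W\le Ru).$$

Here $W$ is $\mu_{k_n}$ times an independent variable, and $\log\mu_{k_n}$ is a nonconstant affine function of a binomial variable with $k_n$ trials. So the last probability tends to zero, and $R$ is arbitrary.

Define

$$w=n^{-1/2}\max\{t,W(X_1),\dots,W(X_n)\},\qquad V=z+w\ge v .$$

The number of large observations is $O_p(1)$. Therefore $n^{-1}\sum_im(X_i)=o_p(V)$, as required.

On each deleted cylinder the oscillation of $e$ is $O_p(1/n)$. So, for a large observation,

$$(T-T')e(X_i)=(A-A')(X_i)\,e(X_i)+O_p\{W(X_i)/n\}.$$

Lemma 2.1(ii) for $Q'$, and asymptotic equicontinuity of the uniform empirical process, now give

$$\Lambda=Z'+\sum_l\beta_l\Xi_l^*+r^*,\qquad\Xi_l^*=n^{-1/2}\sum_i\{(g_lA)(X_i)-\overline{g_lA'}\}. \tag{3.8}$$

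Here $r^*/V\to0$ in probability as $n\to\infty$ and then $L\to\infty$. Moreover, $\Xi_l^*=O_p(w)+o_p(v)$.

(iv) *Independence.* Replace each large observation by an independent draw from $F$ conditioned on $W\le t$. The resulting sample $X^\circ$ is i.i.d. and independent of the indices and values of the large observations.

The proof of Lemma 2.1(iii) applies to the vector $(Z'/v,\beta,\Xi'/v)$ computed from $X^\circ$. Indeed, we have removed an event of probability $O(1/n)$, the summands of $(Z'/v,\beta)$ are uniformly $o(1)$, and those of $\Xi'/v$ are uniformly $O(1)$. Thus the means of $(Z'/v,\beta)$, and all covariances involving them, change by $o(1)$. The means and variances of $\Xi'/v$ remain bounded.

The replacement changes $(Z'/v,\beta)$ by $o_p(1)$, and

$$\Xi_l^*=\Xi_l'(X^\circ)+n^{-1/2}\sum_{X_i\text{ large}}(g_lA)(X_i)+o_p(v).$$

Also, $w$ and $V$ are functions of the large observations. Hence, along a subsequence and for every $L$, the vector $(Z'/v,\beta)$ has a centred Gaussian limit independent of the joint limit of $(v/V,w/V,\Xi^*/V)$. It follows that $(Z'+\sum_l\beta_l\Xi_l^*)/V$ converges in law to a normal mixture $\kappa_L\mathcal N$.

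(v) *Non-degeneracy.* Let $\omega$ be the limit of $w/V$. On $\{\omega=0\}$ the limit of $\Xi^*/V$ is zero and that of $z/V$ is one, so $\kappa_L=1$.

Since $\varphi_n-\varphi\to0$ uniformly on the support, $\sum_l\varphi_l\Xi_l^*$ equals $n^{-1/2}\sum_iH(X_i)$ plus a non-random term plus $o_p(V)$. The argument for (3.3) therefore gives $\kappa_L\ge|\zeta|$, where $\zeta$ is the limit of

$$\Big\{\sum_iH(X_i)-y_n\Big\}\Big/(\sqrt n\,V)$$

for some non-random $y_n$ independent of $L$. It remains to bound $P(\zeta=0,\omega>0)$.

Use (3.7) with $\varepsilon=1/8$, and call the resulting constant $\delta_0$. Then

$$P(|H-y|>2\delta_0u)\ge P(W>2u)-P(W>u)/8 .$$

Integrating against $2u\,du$ over $(0,t)$ gives

$$nE\min\{(H-y)^2/t^2,1\}\ge\delta_0^2M/2\quad\text{for every }y.$$

Esseen's (1968) inequality states that, for i.i.d. variables $H_1,H_2,\dots$,

$$\sup_yP\Big(\Big|\sum_{i=1}^nH_i-y\Big|\le t\Big)\le C\big[nE\min\{(H_1-H_2)^2/t^2,1\}\big]^{-1/2}.$$

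For $H_i=H(X_i)$, the right side is at most $CM^{-1/2}$.

Next use (3.7) with an arbitrary $\varepsilon$ and $u=t$, conditioning on all observations but one. The probability that some $i$ has both $W(X_i)>2t$ and $|\sum_jH(X_j)-y_n|\le\delta W(X_i)$ is at most $n\varepsilon P(W>t)\le M\varepsilon$. Combining the two bounds,

$$P\Big(\Big|\sum_iH(X_i)-y_n\Big|\le\delta\sqrt n\,w\Big)\le CM^{-1/2}+M\varepsilon .$$

The same bound holds for $P(|\zeta|<\delta\omega)$. Letting $\varepsilon\to0$ gives $P(\zeta=0,\omega>0)\le CM^{-1/2}$.

Thus every $\kappa_L$ is stochastically larger than $\max(|\zeta|,1_{\{\omega=0\}})$, which vanishes with probability at most $CM^{-1/2}$. Letting $L\to\infty$ in (3.8), as at the end of the proof of Lemma 2.3, completes the proof. □
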